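\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Joint smoothing and the minimax exponent for average causal effects when the effect is smoother than the regression curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An imputation estimator of an average causal effect is the difference between the averages of two fitted curves, whose biases may cancel if the curves are smoothed jointly. We determine how much this cancellation can be worth. The $d$ covariates have an unknown density, bounded away from zero and infinity but otherwise arbitrary, and overlap holds. The propensity score, the control regression and the conditional effect have H\"older smoothness $\alpha\ge0$, $s>0$ and $t\ge s$. We find the exponent of the minimax rate for all these values; our upper and lower bounds agree up to a factor smaller than any power of the sample size $n$. A smooth effect improves the exponent if and only if $\alpha+s<\min(t,d/2)$, and smoothness $d/2$ is already as good as a constant effect. For $\alpha=0$ and $s<\min(t,d/2)$, the optimal exponent is attained by minimizing the worst case of the exact conditional mean squared error jointly over the two treatment groups, whereas minimizing it group by group loses a power of $n$ in that criterion. When $t$ is known, a data-driven choice of smoothing parameter attains the exponent, in probability, without knowledge of $\alpha$ and $s$.
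\end{abstract}

\section{Introduction}

A common way to estimate the average causal effect of a binary treatment is to smooth the outcome against the covariates among the treated, do the same among the controls, and average the difference of the two fits. Imbens, Newey and Ridder (2005) tune each fit to the mean squared error (MSE) of its own average. H\"aggstr\"om and de Luna (2013) pointed out that the exact conditional MSE of the difference also contains the product of the two biases, and proposed to tune the fits jointly. The joint criterion, evaluated at the true curves, gave the smallest error in all of their simulation designs. Their asymptotic analysis concerns one covariate and twice differentiable curves, where either kind of tuning gives $\sqrt n$-consistency. It leaves open whether cancellation of the biases can be guaranteed, and whether it can change the rate of convergence when the covariates are many or the curves are rough.

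A guarantee requires some link between the two curves, since otherwise one of the biases can be given either sign. We use the customary link, that their difference is smoother than the curves themselves. Its consequences for estimating the \emph{conditional} effect have been studied by Gao and Han (2020), Kennedy, Balakrishnan, Robins and Wasserman (2024), Liu and Neykov (2026), and Hou and Li (2026). The last authors show that the pointwise rate depends on the smoothness of the covariate density, and leave the average effect for future work. The established theory for the \emph{average} effect depends on the sum $S$ of the smoothness indices of the propensity score and the regression curves. For $S<d/2$ the minimax rate is $n^{-2S/(2S+d)}$ if the covariate density is smooth enough (Robins et al., 2008, 2009, 2017). Without smoothness of the density, Liu, Mukherjee, Newey and Robins (2017) obtain $\sqrt n$-consistency for $S>d/2$.

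Our main contribution is the minimax exponent for the average effect when the conditional effect has its own smoothness $t$ and the density has none (Theorem 1). For $S<d/2$ the exponent equals $S/d$ as long as $t\le S$, increases strictly for $S<t<d/2$, and is constant from there on. It is attained by an estimator linear in the outcomes, and the lower bound covers all estimators. We then return to the comparison made by H\"aggstr\"om and de Luna. When the propensity score is unrestricted apart from overlap, the worst-case form of their joint criterion delivers the whole improvement in the exponent, and the separate criterion delivers none of it in worst-case conditional MSE (Theorem 2).

Several ingredients have precedents. Unusually close pairs of units were used by Robins et al.\ (2008) and Gao and Han (2020). The correction of a close pair by more distant neighbours follows the two-scale approach to variance estimation of Dobriban, Mukherjee, Robins and Wang (2026), and our exponent for $t\ge d/2$ is the analogue of theirs. For the same problem, Aronow and Lopatto (2026) use a rough random density to hide perturbations of a regression function. Moment matching in lower bounds is classical (Lepski, Nemirovski and Spokoiny, 1999). Minimization of a worst-case conditional MSE is due to Donoho (1994) and, for causal effects, Kallus (2020) and Armstrong and Koles\'ar (2021). We claim no priority for the case $t\le S$, in which the smoothness of the effect plays no role. What is new, to our knowledge, is the dependence on $t$, including the two thresholds and the exponent between them. Its lower bound has two layers: the density hides the effect from all units except tight clusters, and it also hides where such clusters tend to occur.

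Section 2 introduces the model and the estimators. Section 3 states the results on rates and on the selection of smoothing parameters, and Section 4 concludes. Proofs are in the Appendix.

\section{Model and estimation}

\subsection{Potential outcomes and smoothness}

We observe $n$ independent and identically distributed units $(x_i,z_i,y_i)$, with covariates $x_i\in[0,1]^d$, treatment $z_i\in\{0,1\}$ and outcome $y_i=y_i(z_i)$. Let
$$
p(x)=\Pr(z_i=1|x_i=x),\quad \beta_j(x)=E(y_i|x_i=x,z_i=j),\quad \tau(x)=\beta_1(x)-\beta_0(x).
$$
If the potential outcomes $y_i(0),y_i(1)$ are independent of $z_i$ given $x_i$, the average causal effect equals $\tau=E(\tau(x_i))$.

For $a>0$, let $\|g\|_a$ be the H\"older norm, which bounds the derivatives of order less than $a$ and the H\"older constants, with exponent $a+1-\lceil a\rceil$, of those of order $\lceil a\rceil-1$. Let $\|g\|_0=\sup|g|$. Fix $L>2$, $\alpha\ge0$ and $0<s\le t$. The model $\mathcal P$ consists of all distributions such that

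\medskip
\noindent (A1) $x_i$ has a density $f$ with $1/L\le f\le L$;\\
(A2) $1/L\le p\le1-1/L$ and $\|p\|_\alpha\le L$;\\
(A3) $\|\beta_0\|_s\le L$, $\|\beta_1-\beta_0\|_t\le L$ and $Var(y_i|x_i,z_i)\le L$.
\medskip

\noindent For $\alpha=0$, (A2) is only an overlap condition. We write
$$
\bar a=\min(a,1),\qquad S=\alpha+s,\qquad \bar S=\bar\alpha+\bar s,\qquad t_*=\min(t,d/2).
$$
Note that $\bar S$ is the sum of the two truncated indices. The letters $c,C$ denote positive constants that do not depend on $n$ or on the distribution in $\mathcal P$, and $n$ is assumed large.

\subsection{Estimating average causal effects}

Reserve the last $\lfloor n/2\rfloor$ units. From the others take $J=\lceil\log^3n\rceil$ disjoint folds, whose sizes are independent Poisson variables with mean $n/(4J)$. If the units run out, the estimate is set to zero. Let $h$ be the largest power of $1/2$ with $h^d\le4J/n$. Divide $[0,1]^d$ into \emph{cells} of side $h$, and into \emph{blocks} of side $H\ge h$, also a power of $1/2$. In each block, let $\mathbf e(x)$ be the vector of monomials of degree at most $d$, in coordinates that map the block to the unit cube.

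In each block, fold $l$ will supply normal equations $\hat{\mathbf G}_l\boldsymbol\theta=\hat{\mathbf r}_l$. To avoid the bias from inverting a random matrix we compute
\begin{equation}\label{rec}
\boldsymbol\theta_0=0,\qquad \boldsymbol\theta_l=\boldsymbol\theta_{l-1}+(\hat{\mathbf r}_l-\hat{\mathbf G}_l\boldsymbol\theta_{l-1})/\log n,\quad l=1,\dots,J.
\end{equation}
This plays the role of the higher order corrections of Robins et al.\ (2008). The fitted curve is $\mathbf e(x)^T\boldsymbol\theta_J$, and it is averaged over the reserved units.

The \emph{separate estimator} takes $H=h$. For $j=0,1$ it uses $\hat{\mathbf G}_l=\sum\mathbf e(x_i)\mathbf e(x_i)^T$ and $\hat{\mathbf r}_l=\sum\mathbf e(x_i)y_i$, summed over the units of the fold that lie in the block and have $z_i=j$. The estimate of $\tau$ is the difference of the two averages.

The \emph{joint estimator} uses contrasts in which $\beta_0$ nearly cancels. Choose interior points of the unit cube that are unisolvent for interpolation by polynomials of degree at most $2d$. Surround them by disjoint balls $A_1,\dots,A_K$, so small that the Lagrange polynomials remain uniformly bounded when each node moves within its ball. Copy these balls to every cell, and let $\delta=h/H$. A cell is \emph{active} in a fold if it contains exactly $K+1$ units of the fold: two in $A_1$, at distance at most $\delta h$, and one in each other ball. Number the first two $0,1$ in lexicographic order of their covariates, and the others $2,\dots,K$. For any variable $g$ measured on the units, define
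\begin{equation}\label{contrast}
Dg=g_0-\sum_{k=1}^K\Lambda_k(x_0)g_k,
\end{equation}
where $\Lambda_1,\dots,\Lambda_K$ are the Lagrange polynomials with nodes $x_1,\dots,x_K$. The normal equations are those for regressing $Dy$ on $\mathbf V=D(z\,\mathbf e(x))$:
$$
\hat{\mathbf G}_l=\sum\mathbf V\mathbf V^T,\qquad \hat{\mathbf r}_l=\sum\mathbf V\,Dy,
$$
summed over the active cells of the block. The fitted curve estimates $\tau(x)$, and its average estimates $\tau$.

By equivalence of norms on polynomials, there is $C_0=C_0(d)$ with the following property. If $H\ge C_0h$, the absolute value of any polynomial of degree at most $d$ is at least half its maximum over a block throughout a fixed positive fraction of the cells of that block. Let $v_k=2^{-kt_*}$, and let $k_n$ be the largest $k$ with $v_k\ge h^{d/2}$. For $k=0,\dots,k_n$, let $\hat\tau_k$ be the joint estimator with $H=2^{-k}$ if $2^{-k}\ge C_0h$, and the separate estimator otherwise.

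\section{Selection of smoothing parameters}

\subsection{Mean squared errors}

An imputation estimator built from linear smoothers can be written as
$$
\hat\tau(w)=\sum_i w_{1i}y_i-\sum_iw_{0i}y_i,
$$
where $w_j=(w_{ji})$ does not depend on the outcomes and vanishes outside group $j$. Every such pair of weight vectors arises from some linear smoothers. Put $B_j=\sum_i(w_{ji}-n^{-1})\beta_j(x_i)$. With unit error variance, and conditionally on covariates and treatments, the MSEs for the sample averages of $\beta_j(x)$ and of $\tau(x)$ are
\begin{equation}\label{mse}
MSE_j=|w_j|^2+B_j^2,\qquad MSE_\tau=MSE_0+MSE_1-2B_0B_1 .
\end{equation}
These are the criteria compared by H\"aggstr\"om and de Luna (2013). They replace the unknown curves by pilot fits. We instead take suprema over all $(\beta_0,\beta_1)$ allowed by (A3), and denote the results by $M_j(w_j)$ and $M_\tau(w)$. These are strictly convex functions of the weights. \emph{Separate tuning} minimizes $M_0$ and $M_1$, and \emph{joint tuning} minimizes $M_\tau$, in both cases over all weights.

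\subsection{Asymptotics}

Define
\begin{equation}\label{rho}
\rho=\begin{cases}
1/2, & S\ge d/2,\\[1mm]
S/d, & t\le S<d/2,\\[1mm]
\dfrac td\cdot\dfrac{S+\bar S}{t+\bar S}, & S<t<d/2,\\[3mm]
\dfrac{S+\bar S}{d+2\bar S}, & S<d/2\le t.
\end{cases}
\end{equation}

\begin{theorem}
Let $d\ge1$, $\alpha\ge0$ and $0<s\le t$, and let $\mathcal P$ be defined by (A1)--(A3).

(i) For a choice of $k$ depending only on $n,d,\alpha,s,t$,
$$
\sup_{\mathcal P}E(\hat\tau_k-\tau)^2\le Cn^{-2\rho}\log^3n .
$$

(ii) For every $\eta>0$, with the infimum taken over all estimators $T$,
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P}\ \Pr\big(|T-\tau|>n^{-\rho-\eta}\big)\ge1/2 .
$$
This remains true if the errors are known to be standard normal and, when $t\ge d/2$, if the effect is known to be constant.
\end{theorem}

The exponent can be read from the three errors of the joint estimator. Confounding by $\beta_0$ leaves a bias $h^S\delta^{\bar S}$, so a small $\delta$ is desirable. But only a fraction $\delta^d$ of the cells is active, so the blocks must have side $h/\delta$. This produces a second bias $H^{t_*}$ and a standard deviation $H^{d/2}$. For $S<t<d/2$ the rate thus comes from balancing two biases, and the variance is negligible.

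For example, take $d=10$ and let $p$ and $\beta_0$ be Lipschitz. The exponent is $1/5$ for $1\le t\le2$, it is $6/25$ for $t=3$, and it is $2/7$ for $t\ge5$. The last value equals $2S/(2S+d)$, the exponent for a smooth density. In general, when $S<d/2$, that exponent is recovered exactly if $t\ge d/2$ and $\max(\alpha,s)\le1$. No amount of smoothness of the effect gives $\sqrt n$-consistency uniformly over $\mathcal P$ when $S<d/2$.

The next result compares the two criteria in (\ref{mse}).

\begin{theorem}
Assume (A1)--(A3) with $\alpha=0$ and $s<\min(t,d/2)$, so that $\rho>s/d$.

(i) The jointly tuned weights $\hat w$ satisfy, uniformly over $\mathcal P$,
$$
E\,M_\tau(\hat w)+E(\hat\tau(\hat w)-\tau)^2\le Cn^{-2\rho}(\log n)^C .
$$

(ii) For every $\eta>0$, the separately tuned weights $\tilde w$ satisfy $M_\tau(\tilde w)\ge n^{-2s/d-\eta}$ with probability tending to one, uniformly over $\mathcal P$.
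\end{theorem}

Hence the cross term in (\ref{mse}) is worth a power of $n$. By Theorem 1(ii), no other estimator improves on the exponent of joint tuning in this model, even if it is nonlinear and is judged by its unconditional risk.

\subsection{A data-driven choice}

The dependence of Theorem 1(i) on $\alpha$ and $s$ can be removed by the method of Lepski (1990). Let $\hat k$ be the largest $k\le k_n$ such that
$$
|\hat\tau_k-\hat\tau_l|\le4v_l\log n\quad\text{for all }l<k .
$$
This rule uses $d$ and $t$, but not $\alpha$, $s$ or $L$.

\begin{theorem}
Under (A1)--(A3), for every $\alpha\ge0$ and $0<s\le t$,
$$
\sup_{\mathcal P}\Pr\big(|\hat\tau_{\hat k}-\tau|>Cn^{-\rho}(\log n)^{5/2}\big)\le C/\log n .
$$
\end{theorem}

\section{Conclusion}

When the covariate density is only known to be bounded above and below, a smooth conditional effect makes the average effect polynomially easier to estimate exactly when $\alpha+s<\min(t,d/2)$. The gain comes from smoothing the two treatment groups so that their biases cancel. Our results identify the exponent, but not the factor of order $n^{o(1)}$ that multiplies it, and we do not know whether one can adapt to an unknown $t$. The estimators of Section 2.2 were designed to make the proofs transparent, and we have not studied their finite sample behaviour.

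\appendix
\section*{Appendix}

\section{Upper bounds}

Replacing each of $\alpha,s,t$ by its minimum with $d/2$ leaves $\rho$ and $t_*$ unchanged, and enlarges the model if $L$ is increased. In this appendix we therefore assume $\alpha,s,t\le d/2$. The folds exhaust the available units with exponentially small probability, and the error is then at most $L$. We may thus treat the folds as independent Poisson processes, independent of the reserved units.

\begin{lemma}
Suppose that the pairs $(\hat{\mathbf G}_l,\hat{\mathbf r}_l)$ are independent across blocks and folds, identically distributed across folds, and have second moments at most $C$. Suppose that their means $\mathbf G,\mathbf r$ satisfy $cI\preceq\mathbf G\preceq CI$, and put $g^*=\mathbf e^T\mathbf G^{-1}\mathbf r$ in each block. Then the average of the fitted curve differs from $\int g^*f$ by $O(H^{d/2}+n^{-1/2})$ in root mean square.
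\end{lemma}

\begin{proof}
Let $\mathbf d_l=\boldsymbol\theta_l-\mathbf G^{-1}\mathbf r$. By (\ref{rec}),
$$
\mathbf d_l=\Big(I-\frac{\mathbf G}{\log n}\Big)\mathbf d_{l-1}+\frac{(\hat{\mathbf r}_l-\mathbf r)-(\hat{\mathbf G}_l-\mathbf G)\boldsymbol\theta_{l-1}}{\log n},
$$
and the last term has mean zero given the earlier folds. Hence $|E\mathbf d_J|\le C\exp(-c\log^2n)$, and
$$
E|\mathbf d_l|^2\le(1-c/\log n)E|\mathbf d_{l-1}|^2+C(1+E|\mathbf d_{l-1}|^2)/\log^2n .
$$
By induction, $E|\mathbf d_J|^2\le C$. The integral of the fitted curve against $f$ is a sum of $H^{-d}$ independent terms of variance $O(H^{2d})$. Replacing it by the average over the reserved units adds variance $O(1/n)$.
\end{proof}

\noindent\emph{The separate estimator.} Let $p_j(x)=\Pr(z_i=j|x_i=x)$. A cell contains a Poisson number of units of a fold, with mean of order one. Lemma 1 therefore applies, and $g^*$ is the cellwise polynomial projection of $\beta_j$ in $L_2(p_jf)$. Since $t\ge s$, we have $|g^*-\beta_j|\le Ch^s$ for both $j$. Choose a cellwise polynomial $\pi$ of degree at most $d$ with $|1/p_j-\pi|\le Ch^\alpha$. Orthogonality gives the familiar product bias (see, e.g., Han and Ding, 2026),
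$$
\int(g^*-\beta_j)f=\int(g^*-\beta_j)(1/p_j-\pi)p_jf=O(h^S).
$$
The root MSE is thus $O(h^S+h^{d/2})$.

\medskip
\noindent\emph{The joint estimator.} By (A1), each cell is active with probability between $c\delta^d$ and $C\delta^d$, independently of the others, and a block has $\delta^{-d}$ cells. Since $\mathbf V$ is bounded and $Dy$ has bounded conditional second moment, the moment condition of Lemma 1 holds. Given the covariates, the treatments are independent, so in an active cell
$$
E\big((\mathbf a^T\mathbf V)^2\,|\,\text{covariates}\big)\ge p(x_0)(1-p(x_0))\,(\mathbf a^T\mathbf e(x_0))^2
$$
for every vector $\mathbf a$. Summing over cells and using the definition of $C_0$ gives $\mathbf G\succeq cI$.

The contrast (\ref{contrast}) annihilates polynomials of degree at most $2d$, and $\Lambda_k(x_0)=O(\delta)$ for $k\ge2$. Subtract from $\beta_0$ its Taylor polynomial at $x_1$. The remainder is zero at $x_1$, is $O((\delta h)^s)$ at $x_0$, and is $O(h^s)$ at the other nodes. Treat $p$ in the same way, noting that its Taylor polynomial times $\mathbf e$ is annihilated. This gives
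\begin{equation}\label{twoscale}
|D\beta_0|\le Ch^s\delta^{\bar s},\qquad |E(\mathbf V\,|\,\text{covariates})|=|D(p\,\mathbf e)|\le Ch^\alpha\delta^{\bar\alpha},
\end{equation}
the second bound being trivial for $\alpha=0$. Choose $\boldsymbol\theta^\circ$ with $|\tau(x)-\mathbf e(x)^T\boldsymbol\theta^\circ|\le CH^t$ on the block. Then
$$
\mathbf r-\mathbf G\boldsymbol\theta^\circ=E\sum\mathbf V\big\{D\beta_0+D\big(z(\tau(x)-\mathbf e^T\boldsymbol\theta^\circ)\big)\big\}=O(h^S\delta^{\bar S}+H^t),
$$
because $D\beta_0$ depends on the covariates only. The same bound holds for $|g^*(x)-\tau(x)|$. By Lemma 1, the root MSE is $O(h^S\delta^{\bar S}+H^{t_*})$.

\begin{proof}[Proof of Theorem 1(i)]
Put $\kappa_k=h^S\min(1,2^kh)^{\bar S}$. The two bounds above show that
\begin{equation}\label{family}
E(\hat\tau_k-\tau)^2\le C(v_k+\kappa_k)^2,\qquad k=0,\dots,k_n .
\end{equation}
If $S\ge t_*$, take $k=k_n$. Otherwise take $2^{-k}\asymp h^{(S+\bar S)/(t_*+\bar S)}$. In both cases $v_k+\kappa_k\le Ch^{d\rho}$, and $h^d\asymp n^{-1}\log^3n$.
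\end{proof}

\begin{proof}[Proof of Theorem 3]
We have $k_n=O(\log n)$. By (\ref{family}) and Chebyshev's inequality, with probability at least $1-C/\log n$ we have $|\hat\tau_k-\tau|\le(v_k+\kappa_k)\log n$ for all $k$. The sequence $v_k$ decreases and $\kappa_k$ does not. Let $k^*$ be the largest $k\le k_n$ with $\kappa_k\le v_k$; it exists since $\kappa_0\le v_0$. On this event $\hat k\ge k^*$, and so $|\hat\tau_{\hat k}-\tau|\le6v_{k^*}\log n$. For $k\le k^*$ we have $v_k\ge v_{k^*}$, and for $k>k^*$ we have $\kappa_k>v_{k^*+1}=2^{-t_*}v_{k^*}$. Hence $v_{k^*}\le C\min_k(v_k+\kappa_k)\le Ch^{d\rho}$.
\end{proof}

\section{The lower bound}

We prove Theorem 1(ii). If $S\ge d/2$, compare the constant effects $\pm2n^{-1/2-\eta}$ with $f=1$, $p=1/2$, $\beta_0=0$ and standard normal errors. The Kullback--Leibler divergence between the samples tends to zero, which proves the claim. The effects constructed below have H\"older norms tending to zero, so the case $t\le S<d/2$ follows from the case $t>S$ by letting $t\downarrow S$ in (\ref{rho}). We therefore assume $S<t_*$.

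Fix a small $\eta>0$. In this appendix $h$ and $H$ are powers of $1/2$ with
$$
nh^d\asymp n^{-\eta},\qquad H\asymp h^{(S+\bar S)/(t_*+\bar S)},\qquad \delta=h/H=2^{-Q}.
$$
We take $\eta$ so small that $n^{-1+\eta}\le H^d\le n^{-3\eta}$ for large $n$. Put $r=\lceil3/\eta\rceil$ and
\begin{equation}\label{Delta}
\Delta=n^{-3\eta}H^{t_*}\asymp n^{-3\eta}h^S\delta^{\bar S}\asymp n^{-\rho-\rho\eta-3\eta}.
\end{equation}
Constants may depend on $\eta$, and $A\lesssim B$ means $A\le C(\log n)^CB$. Treatments are coded as $\sigma_i=2z_i-1$.

The plan is as follows. If $\beta_0$ could be chosen after seeing the covariates and treatments, interpolation would cancel an effect of size $\Delta$ at all units outside tight clusters (B.1). A rough random density lets a prior imitate this choice (B.2 and B.3). The same device makes the effect symmetric about zero in the blocks that contain a tight cluster, while it has nonzero mean in the others (B.4).

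\subsection{Interpolation}

The \emph{patch} of a cell is the concentric cube of side $3h$. We use local coordinates $u$ in which the patch is $[0,1)^d$ and the cell is $[1/3,2/3)^d$. A \emph{configuration} is a set $X=\{(u_i,\sigma_i)\}_{i\le k}$ with distinct $u_i$ and $0\le k\le r$.

Let $q(u,u')$ be the largest $q\ge0$ such that $u$ and $u'$ lie in the same or in touching dyadic cubes of side $2^{-q}$. If $q(u,u')=q$, then $2^{-q-1}\le|u-u'|_\infty\le2^{-q+1}$. A configuration is \emph{good} if $\sum_{j\ne i}q(u_i,u_j)\le Q$ for every $i$, and \emph{bad} otherwise.

For a function $T(u_1,\dots,u_k)$, let $\|T\|_\otimes$ be the infimum of $\sum_l|a_l|$ over countable expansions $T=\sum_la_l\prod_ig_{li}(u_i)$ with measurable $|g_{li}|\le1$. This norm is submultiplicative. With independent random signs $Z_m$, $m\in\mathbb Z^d$,
$$
1\{q(u,u')\ge q\}=\sum_{m\in\{-1,0,1\}^d}E\big(Z_{\lfloor2^qu\rfloor+m}Z_{\lfloor2^qu'\rfloor}\big).
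$$
Hence $\|1\{q(u,u')=q\}\|_\otimes\le2\cdot3^d$. There are at most $(Q+1)^{r^2}\lesssim1$ arrays $(q(u_i,u_j))_{i<j}$ for good configurations of a given size. Summing over them gives
\begin{equation}\label{badnorm}
\|1\{X\text{ is bad}\}\|_\otimes\lesssim1\quad\text{for each size }k\le r.
\end{equation}

\begin{lemma}
Let $a\ge0$. There is a family $\Phi_a$ of smooth functions, compactly supported inside the patch, with $|\Phi_a|\lesssim1$ and $\|\phi\|_a\le1$, and there are coefficients $c^a_\phi(i,X)$, with the following properties.

(a) The coefficients vanish unless $X$ is good and $u_i$ lies in the cell. In that case
$$\sum_{\phi\in\Phi_a}c^a_\phi(i,X)\phi(u_j)=1\{i=j\}\quad\text{for all }j.$$

(b) Each coefficient depends only on $u_1,\dots,u_k$, is symmetric in the points other than $u_i$, and satisfies $\|c^a_\phi\|_\otimes\lesssim\delta^{-\bar a}$.
\end{lemma}

\begin{proof}
Put $\omega_q=2^{q-1}$ if $a\le1$, and $\omega_q=1/2$ if $a>1$. For $v\in\mathbb R^d$ let $G_m(v)=\sin v_m/\sum_{m'}\sin^2v_{m'}$. If $q(u_i,u_j)=q$, the function
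$$
\ell_{ij}(u)=\sum_{m=1}^dG_m\big(\omega_q(u_i-u_j)\big)\sin\big(\omega_q(u-u_j)_m\big)
$$
equals one at $u_i$ and zero at $u_j$.

Let $\lambda=\omega_q2^{-q}\le1/2$. The function $v\mapsto\lambda G_m(\lambda v)$ has derivatives of each order bounded on $1/4\le|v|_\infty\le3$, uniformly in $\lambda$. Multiply it by a smooth cutoff supported there and equal to one on $1/2\le|v|_\infty\le2$, and expand in a Fourier series of period 8. The coefficients have uniformly bounded absolute sum. Substituting $v=2^q(u_i-u_j)$ gives
$$
\big\|1\{q(u_i,u_j)=q\}\,G_m(\omega_q(u_i-u_j))\big\|_\otimes\le C2^q/\omega_q .
$$
By the addition formula, $1\{q(u_i,u_j)=q\}\ell_{ij}$ is therefore a linear combination of the $2d$ functions obtained by applying $\omega_q^{-a}\sin(\omega_q\,\cdot)$ or $\omega_q^{-a}\cos(\omega_q\,\cdot)$ to a coordinate of $u$. These functions have bounded $\|\cdot\|_a$ norm. The coefficients have $\|\cdot\|_\otimes$ norm at most $C2^q\omega_q^{a-1}\le C2^{q\bar a}$.

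Let $\chi$ be smooth, equal to one on the cell, and compactly supported inside the patch. Let $\Phi_a$ consist of $\chi$ times the products of at most $r-1$ of these functions with $q\le Q$, scaled by a constant. For good $X$ and $u_i$ in the cell, expand $\chi\prod_{j\ne i}\ell_{ij}$ in this family. On each good array the coefficients have norm at most $C\prod_{j\ne i}2^{q(u_i,u_j)\bar a}\le C\delta^{-\bar a}$. Sum over the arrays, and average over the orderings of the other points.
\end{proof}

\subsection{Functions of the design that a density can generate}

An \emph{elementary multiplier} is a function $F(u,\sigma)$ on the patch, with values in $[1-1/\log n,1]$, of one of two types. Either it is a measurable function of $u$ alone, or it equals $\lambda_0+\sigma g(u)$, where $\lambda_0$ is a constant, $g$ is compactly supported inside the patch, and $\|g\|_\alpha\le h^\alpha/\log n$ in local coordinates. A \emph{multiplier} is a product of at most four elementary ones. It is extended by one outside the patch. We write $F[X]=\prod_iF(u_i,\sigma_i)$.

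A function $U$ of configurations has \emph{cost} at most $A$ if there is a countably supported signed measure $\mu$ on multipliers, with total variation $\|\mu\|\le A$, such that
\begin{equation}\label{cost}
U(X)=\int F[X]\,\mu(dF)\quad\text{for all configurations }X.
\end{equation}
Then $|U|\le A$. Costs add under sums. They multiply under products, as long as at most four elementary factors are involved, because $(FF')[X]=F[X]F'[X]$.

\begin{lemma}
The following functions have representations (\ref{cost}) with elementary multipliers.

(a) For $1\le k\le r$, the function $1\{|X|=k\}\sum_\pi T(u_{\pi(1)},\dots,u_{\pi(k)})$, summed over permutations $\pi$, at cost $\lesssim\|T\|_\otimes$.

(b) For $\phi\in\Phi_\alpha$, the function $\sum_i\sigma_i\phi(u_i)$, at cost $\lesssim h^{-\alpha}$.
\end{lemma}

\begin{proof}
Consider the box
$$
1-\frac2{3\log n}\le\lambda_0\le1-\frac1{3\log n},\qquad|\lambda_l|\le\frac1{3r\log n},\quad l=1,\dots,r.
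$$
By Lagrange interpolation on an equispaced grid in this box, each coefficient of a polynomial of degree at most $r$ in $\lambda_0,\dots,\lambda_r$ is a fixed linear combination of its values on the grid, with total absolute weight $\lesssim1$.

For (a) it suffices to take $T=\prod_lg_l(u_l)$ with $|g_l|\le1$. The function is then the coefficient of $\lambda_0^0\lambda_1\cdots\lambda_k$ in $\prod_i\{\lambda_0+\sum_{l\le k}\lambda_lg_l(u_i)\}$. For (b), it is $h^{-\alpha}$ times the sum over $j$ of the coefficients of $\lambda_0^j\lambda_1$ in $\prod_i\{\lambda_0+\lambda_1h^\alpha\sigma_i\phi(u_i)\}$. At every grid point, both products have the form $F[X]$ with $F$ elementary.
\end{proof}

Let $\psi:[0,1]^d\to[0,1]$ be a measurable function, specified below and extended by zero, and let $A=n^{-\eta}h^s$. For each cell $c$ define the vector $m_c(X)$ with entries
\begin{equation}\label{shift}
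m_{c\phi}(X)=\frac\Delta A\sum_i\sigma_i\psi(x_i)c^s_\phi(i,X),\qquad\phi\in\Phi_s,
\end{equation}
where $x_i$ is the point with local coordinate $u_i$. By Lemma 2(a) with $a=\alpha$,
$$
m_{c\phi}(X)=\frac\Delta A\sum_{\phi'\in\Phi_\alpha}\Big\{\sum_i\psi(x_i)c^s_\phi(i,X)c^\alpha_{\phi'}(i,X)\Big\}\Big\{\sum_j\sigma_j\phi'(u_j)\Big\}.
$$
By Lemmas 2(b) and 3, the two braces have costs $\lesssim\delta^{-\bar S}$ and $\lesssim h^{-\alpha}$. Together with (\ref{Delta}) and (\ref{badnorm}), this shows that $m_{c\phi}$, $|m_c|^2$ and $1\{X\text{ is bad}\}$ are represented by measures $\mu_{c\phi}$, $\mu_c'$ and $\mu_c''$ with
\begin{equation}\label{norms}
\|\mu_{c\phi}\|\lesssim n^{-2\eta},\qquad\|\mu_c'\|\lesssim n^{-4\eta},\qquad\|\mu_c''\|\lesssim1 .
\end{equation}

\subsection{Two priors}

Put $R=3^dr$ and $\zeta=n^{-\eta/R}$. We choose $\psi$ and a polynomial $W(v)=\sum_\ell W_\ell v^\ell$ as follows.

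\medskip
\noindent\emph{Case I, $t<d/2$.} In each block, $\psi$ is a rescaled copy of a fixed smooth function that vanishes near the boundary of the block and equals one on its central subcube of half the side. We take $W(v)=\prod_{j=1}^R(v-e^{-j\zeta})$.

\noindent\emph{Case II, $t\ge d/2$.} We take $\psi=1$ and $W=1$.
\medskip

We define two joint laws, $\Pr_+$ and $\Pr_-$, of a parameter $\Theta$ and the data. Start with the following finite measure on parameters.

\begin{enumerate}
\item Each block $b$ receives an index $\ell_b$, with weight $|W_{\ell_b}|$. Put $\theta_b=\pm\,\mathrm{sign}(W_{\ell_b})$, according to the law being defined. For a cell $c$ in $b$, write $\ell_c=\ell_b$ and $\theta_c=\theta_b$.
\item The variables $\xi_{c\phi}$, $\phi\in\Phi_s$, have the product standard normal measure, restricted to the box $\max|\xi_{c\phi}|\le\log n$.
\item Let
\begin{align*}
\mu_c&=-\theta_c\sum_\phi\xi_{c\phi}\mu_{c\phi}-\tfrac12\mu_c'-\ell_c\zeta\mu_c'',\\
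\bar\mu_c&=\log n\sum_\phi|\mu_{c\phi}|+|\mu_c'|+R\zeta|\mu_c''|.
\end{align*}
The measure $\bar\mu_c$ is deterministic and $|\mu_c|\le\bar\mu_c$. Each cell receives a finite list of multipliers on its patch. The lists of length $j=0,1,\dots$ carry the positive measure $(\bar\mu_c+\mu_c)^{\otimes j}/j!$.
\end{enumerate}

Let $F_\Theta(x,\sigma)\le1$ be the product of all multipliers in all lists. Let $P_0$ be the law of a Poisson process $\mathbf X=\{(x_i,\sigma_i)\}$ on $[0,1]^d\times\{-1,1\}$ with intensity $n$ for each sign. Take the product of the parameter measure and $P_0$, weight it by $\prod_iF_\Theta(x_i,\sigma_i)$, and normalize it to a probability. Given $\Theta$, the process $\mathbf X$ is then Poisson with intensity $nF_\Theta$. Finally generate
\begin{equation}\label{outcome}
y_i=\gamma_\xi(x_i)+\sigma_i\tau(x_i)/2+\epsilon_i,
\end{equation}
with independent standard normal $\epsilon_i$, where
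$$
\gamma_\xi=A\sum_c\sum_{\phi\in\Phi_s}\xi_{c\phi}\phi_c,\qquad\tau(x)=2\Delta\theta_b\psi(x)\quad\text{for }x\in b,
$$
and $\phi_c$ is $\phi$ placed on the patch of $c$. Given $\Theta$ and their number $N$, the units in random order are independent draws from a distribution $P_\Theta$.

\medskip
\noindent\emph{The priors concentrate on $\mathcal P$.} By (\ref{norms}), $2\|\bar\mu_c\|\le n^{-\eta/(2R)}$ for large $n$. Condition on everything except the list of cell $c$. Since multipliers are at most one, the lists of length $j$ have at most $(2\|\bar\mu_c\|)^j/j!$ times the probability of the empty list. The length thus exceeds $\lceil6R/\eta\rceil$ with probability at most $n^{-3}$. There are fewer than $n^2$ cells, so with probability tending to one all lists have bounded length.

Each point lies in at most $3^d$ patches. On the event just described, $F_\Theta$ therefore tends to one uniformly, and so does the covariate density. The log odds of treatment is a sum, with bounded overlap, of functions $\log\{(\lambda_0+g)/(\lambda_0-g)\}$ whose $\|\cdot\|_\alpha$ norms in the coordinate $x$ are $O(1/\log n)$. Hence $\|p-1/2\|_\alpha\to0$. Moreover $\|\gamma_\xi\|_s\lesssim Ah^{-s}=n^{-\eta}$. The effect has $\|\cdot\|_t$ norm $O(\Delta H^{-t})=O(n^{-3\eta})$ in Case I, and is the constant $\pm2\Delta$ in Case II. Since $t\ge s$, also $\beta_0=\gamma_\xi-\tau(\cdot)/2$ has $\|\beta_0\|_s\to0$. Thus $P_\Theta\in\mathcal P$ and $n\le N\le3n$, with probability tending to one under both laws.

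\medskip
\noindent\emph{Tight clusters are rare.} Given $\Theta$, the intensity is at most $n$ for each sign. A patch holds more than $r$ points with probability $O(n^{-\eta r})=O(n^{-3})$. The event $\mathcal E$ that every patch holds at most $r$ points therefore has probability tending to one.

The set $\{u':q(u,u')=q\}$ has volume $O(2^{-qd})$. Summing over the sequences $(q_j)_{j\ne i}$ with $\sum q_j>Q$ shows that the bad configurations of a given size have volume $\lesssim\delta^d$. They have at least two points, so a patch is bad with probability $\lesssim(nh^d)^2\delta^d$. Let $N_b$ be the number of cells of block $b$ whose patches are bad. A block has $\delta^{-d}$ cells, so for large $n$
\begin{equation}\label{ENb}
E(N_b|\Theta)\le n^{-\eta}.
\end{equation}
The patches split into $3^d$ families of disjoint patches, and within a family they are independent given $\Theta$. If $N_b>R$, some family contributes more than $r$ bad patches. By (\ref{ENb}) this has probability at most $3^dn^{-\eta r}$. Hence $\max_bN_b\le R$ with probability tending to one.

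\subsection{Comparing the two laws}

Let $X_c$ be the part of $\mathbf X$ in the patch of $c$. Integrating out the list of $c$ gives the factor $\exp\{\int F[X_c]\,d(\bar\mu_c+\mu_c)\}$. On $\mathcal E$, (\ref{cost}) shows that this equals
$$
\exp\Big\{\int F[X_c]\,d\bar\mu_c\Big\}\exp\Big\{-\theta_c\xi_c^Tm_c(X_c)-\tfrac12|m_c(X_c)|^2-\ell_c\zeta1\{X_c\text{ is bad}\}\Big\}.
$$
Let $\varphi$ be the multivariate standard normal density. On $\mathcal E$, and for $\xi$ in its box, the density of $(\mathbf X,\ell,\xi)$ with respect to $P_0$, counting measure and Lebesgue measure is thus proportional to
\begin{equation}\label{ideal}
\prod_c\exp\Big\{\int F[X_c]\,d\bar\mu_c\Big\}\ \prod_b|W_{\ell_b}|e^{-\ell_b\zeta N_b}\ \prod_c\varphi\big(\xi_c+\theta_cm_c(X_c)\big).
\end{equation}
Let $\Pr^*_\pm$ be the laws with density proportional to (\ref{ideal}) for $\mathbf X\in\mathcal E$ and unrestricted $\xi$, and with outcomes (\ref{outcome}). Since $|m_{c\phi}|\le1$ and there are polynomially many coordinates, the box has $\Pr^*_\pm$-probability tending to one. As laws of $(\mathbf X,\ell,\xi,\mathbf y)$, $\Pr_\pm$ conditioned on $\mathcal E$ equals $\Pr^*_\pm$ conditioned on the box. So the total variation distance between $\Pr_\pm$ and $\Pr^*_\pm$ tends to zero.

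Three facts follow from (\ref{ideal}). First, $\mathbf X$ has the same law under $\Pr^*_+$ and $\Pr^*_-$. Second, given $\mathbf X$, the signs $\theta_b$ are independent, with
\begin{equation}\label{signs}
E^*_\pm(\theta_b|\mathbf X)=\pm\,\frac{W(e^{-\zeta N_b})}{\sum_\ell|W_\ell|e^{-\ell\zeta N_b}} .
\end{equation}
Third, $\xi'_c=\xi_c+\theta_cm_c(X_c)$ defines a standard normal vector $\xi'$ independent of $(\mathbf X,\ell)$. Substituting in (\ref{outcome}), and using (\ref{shift}) and Lemma 2(a), we obtain for a unit in cell $c$
\begin{equation}\label{hidden}
y_i=\gamma_{\xi'}(x_i)+\epsilon_i+\Delta\theta_c\sigma_i\psi(x_i)1\{X_c\text{ is bad}\}.
\end{equation}

\medskip
\noindent\emph{Case I.} By (\ref{hidden}), the outcomes involve $\theta_b$ only if $N_b\ge1$. For $1\le N_b\le R$, (\ref{signs}) vanishes, so $\theta_b$ is a fair sign under both laws. The distributions of $(\mathbf X,\mathbf y)$ under $\Pr^*_+$ and $\Pr^*_-$ therefore coincide on $\{\max_bN_b\le R\}$.

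The average effects nevertheless differ. For $N_b=0$, the fraction in (\ref{signs}) is at least $2^{-R}W(1)\ge c\zeta^R=cn^{-\eta}$. Write
$$
\bar\tau=\frac1N\sum_i\tau(x_i)=2\Delta\sum_b\theta_ba_b,\qquad a_b=\frac1N\sum_{x_i\in b}\psi(x_i).
$$
Since $nH^d\ge n^\eta$, Poisson tail bounds give $cH^d\le a_b\le CH^d$ for all $b$, with probability tending to one. By (\ref{ENb}) and Markov's inequality, with probability tending to one at least half of the blocks have $N_b=0$. For such $\mathbf X$ with $\max_bN_b\le R$,
$$
\pm E^*_\pm(\bar\tau|\mathbf X)\ge c\Delta n^{-\eta},\qquad Var^*_\pm(\bar\tau|\mathbf X)\le C\Delta^2H^d\le C\Delta^2n^{-3\eta}.
$$
So $\pm\bar\tau\ge c\Delta n^{-\eta}$ with probability tending to one, under $\Pr^*_\pm$ and hence under $\Pr_\pm$. Under $\Pr_\pm$, given $\Theta$ and $N$, $\bar\tau$ is a mean of independent variables bounded by $2\Delta$. It therefore differs from $\tau(P_\Theta)$ by $O_p(\Delta n^{-1/2})$. By (\ref{Delta}),
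\begin{equation}\label{sep}
{\Pr}_\pm\big(\pm\tau(P_\Theta)>n^{-\rho-5\eta}\big)\to1 .
\end{equation}

\medskip
\noindent\emph{Case II.} Here $\tau(P_\Theta)=\pm2\Delta$, so (\ref{sep}) holds. By (\ref{hidden}), given $\mathbf X$ the outcome vector is normal under both starred laws, with a common covariance matrix $\succeq I$. By (\ref{ENb}), with probability tending to one at most $H^{-d}$ units lie in cells with bad patches. The mean vectors are then at distance at most $2\Delta H^{-d/2}=2n^{-3\eta}$, which tends to zero.

\medskip
In both cases, the total variation distance between the laws of the data under $\Pr_+$ and $\Pr_-$ tends to zero. Apply any estimator $T$ to $n$ of the units, chosen at random and in random order, and put $T=0$ if $N<n$. Then $\Pr_+(T\le0)+\Pr_-(T>0)\ge1-o(1)$. By (\ref{sep}), under one of the two laws $|T-\tau(P_\Theta)|>n^{-\rho-5\eta}$ with probability at least $1/2-o(1)$. With probability tending to one, $P_\Theta\in\mathcal P$ and $N\ge n$, and given these events and $\Theta$ the chosen units are a random sample from $P_\Theta$. Hence
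$$
\sup_{\mathcal P}\Pr\big(|T-\tau|>n^{-\rho-5\eta}\big)\ge1/2-o(1),
$$
uniformly in $T$. As $\eta$ is arbitrarily small, Theorem 1(ii) follows. \hfill$\square$

\section{Joint and separate tuning}

\begin{proof}[Proof of Theorem 2(i)]
It suffices to exhibit weights with a small $M_\tau$. Use one fold of Section 2.2, with the $h$ defined there and $H\asymp h^{(s+\bar s)/(t_*+\bar s)}$, but enlarge $\delta$ to $(\log n)^{2/d}h/H$. Since $s<t_*$, $\delta$ still tends to zero. By the calculation in Appendix A, $\hat{\mathbf G}$ is a sum of independent bounded positive semidefinite matrices, and its mean is $\succeq c(\log^2n)I$.

The matrix Chernoff bound (Tropp, 2012) states the following for such sums in fixed dimension. If the smallest eigenvalue of the mean is $\lambda$, that of the sum is below $\lambda/2$ with probability at most $Ce^{-c\lambda}$. Combined with the scalar Chernoff bound, it shows that with probability $1-O(n^{-2})$ every block has $\hat{\mathbf G}\succeq c(\log^2n)I$, at most $C\log^2n$ active cells, and at most $CnH^d$ of the $n$ units.

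On this event, average $\mathbf e^T\hat{\mathbf G}^{-1}\hat{\mathbf r}$ over all $n$ units. This estimator is linear in the outcomes. By the first bound in (\ref{twoscale}), its conditional bias is $O(h^s\delta^{\bar s}+H^{t_*})$ for all curves in (A3). Its conditional variance is $O(H^d)$, since the blocks use disjoint sets of outcomes and each coefficient vector has covariance $\preceq C\hat{\mathbf G}^{-1}$. Thus $M_\tau(\hat w)\le Cn^{-2\rho}(\log n)^C$. Off the event, $M_\tau(\hat w)\le M_\tau(0)\le L^2$. Finally,
$$E(\hat\tau(\hat w)-\tau)^2\le2L\,EM_\tau(\hat w)+2L^2/n.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem 2(ii)]
Apply the same Chernoff argument to polynomial least squares among the treated, on cubes of volume $\asymp n^{-1}\log^2n$. Since $s<d/2$, it gives
\begin{equation}\label{M1}
M_1(\tilde w_1)\le Cn^{-2s/d}(\log n)^C
\end{equation}
with probability tending to one.

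Fix $0<\eta<1/d$. Call a unit isolated if no other unit lies within distance $\varrho=n^{-1/d-\eta}$ of it, and let $I=\sum|\tilde w_{1i}|$, summed over isolated units. The expected number of units that are not isolated is $O(n^{1-d\eta})$. With probability tending to one it is at most $m=n^{1-d\eta/2}$. Divide $[0,1]^d$ into between $2m$ and $Cm$ equal cubes. With probability tending to one, each has at least $cn/m$ units in its central subcube of half the side.

At least half of the cubes contain only isolated units. Let $\beta_0=\beta_1$ be a sum of nonnegative smooth bumps supported in these cubes, each with maximum $cm^{-s/d}$ attained throughout the central subcube. This choice satisfies (A3), and shows that
$$
M_1(\tilde w_1)^{1/2}\ge m^{-s/d}(c-CI).
$$
Since $m^{-s/d}=n^{-s/d+s\eta/2}$, comparison with (\ref{M1}) forces $I\ge c$.

Now let $\beta_0=\beta_1$ be a sum of smooth bumps of radius $\varrho/2$, centred at the isolated treated units, with value $c\varrho^s\,\mathrm{sign}(\tilde w_{1i})$ at the centre. This also satisfies (A3), and it vanishes at all other units. Then $B_1-B_0=c\varrho^sI$, so $M_\tau(\tilde w)\ge cn^{-2s/d-2s\eta}$. The result follows because $\eta$ is arbitrarily small.
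\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica 89}, 1141--1177.
\item Aronow, P. M. and P. Lopatto (2026). On rates attainable under random design: a negative answer to a problem of Robins. Preprint.
\item Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics 22}, 238--270.
\item Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{Advances in Neural Information Processing Systems 33}.
\item H\"aggstr\"om, J. and X. de Luna (2013). Targeted smoothing parameter selection for estimating average causal effects. arXiv:1306.4509.
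\item Han, F. and P. Ding (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Imbens, G. W., W. K. Newey and G. Ridder (2005). Mean-square-error calculations for average treatment effects. Working paper.
\item Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{Journal of Machine Learning Research 21}(62), 1--54.
\item Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics 52}, 793--816.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications 35}, 454--466.
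\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields 113}, 221--253.
\item Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics 3}, 1305--1321.
\item Robins, J. M., L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Annals of Statistics 45}, 1951--1987.
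\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics 12}, 389--434.
\end{list}

\end{document}
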